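# Wilkinson-like multishifts from a window of arbitrary order and their global convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aishima, Matsuo, Murota and Sugihara proved global convergence of the symmetric tridiagonal QR algorithm when its $l$ shifts are suitably selected among the eigenvalues of the trailing submatrix of order $l+1$. We ask whether this order is essential, and show that it is not. For irreducible matrices of order $m$, in exact arithmetic, we allow a trailing window of any order $w$ with $l<w<m$. For every selection of $l$ eigenvalues of the window, we find the exact worst-case factor by which one step multiplies the product of the last $w$ subdiagonal entries. A selection with factor at most one always exists, and such selections give global convergence. If the selection may also use $w$ tridiagonal solves, the product can be multiplied by at most $\sqrt{10/11}$ at every step, whatever $l$, $w$ and the matrix are.

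*MSC:* 65F15

*Keywords:* Multishift QR algorithm; Symmetric tridiagonal matrix; Gauss quadrature

## 1. Introduction

The multishift QR algorithm [3] obtains its shifts from a trailing principal submatrix, which we call the *window*. The eigenvalues of the window are called *Ritz values*. Since the introduction of aggressive early deflation [5] (see [11] for the symmetric case), it has been usual to compute more Ritz values than are applied as shifts, so a selection has to be made. This paper studies which selections are safe for symmetric matrices.

We first fix the notation and recall the known results. Let

$$
T=\begin{pmatrix}\alpha_1&\beta_1&&\\ \beta_1&\alpha_2&\ddots&\\ &\ddots&\ddots&\beta_{m-1}\\ &&\beta_{m-1}&\alpha_m\end{pmatrix}
$$

be real and irreducible. Starting from $T_0=T$, the algorithm computes

$$
p_n(T_n)=Q_nR_n,\qquad T_{n+1}=Q_n^{\mathrm T}T_nQ_n,\qquad p_n(x)=\prod_{i=1}^l\bigl(x-s_i^{(n)}\bigr),
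$$

with $Q_n$ orthogonal and $R_n$ upper triangular. We put

$$
\pi_j=|\beta_{m-1}\cdots\beta_{m-j}|,\qquad \pi_0=1,
$$

and mark the quantities belonging to $T_n$ by a superscript $(n)$. If a shift is an eigenvalue of $T$, the step deflates exactly and the iteration ends. Our estimates concern the steps before this happens, and our limits concern runs in which it never happens.

Table 1 arranges the results by the order $w$ of the window.

**Table 1.** Global convergence with $l$ distinct Ritz values as shifts.

| Window | Selection | Reference |
|---|---|---|
| $w=l$ | none needed | Wilkinson [13] ($l=1$), Jiang [9] ($2l<m$) |
| $w=2$, $l=1$ | nearest to $\alpha_m$ | Theorem 1 |
| $w=l+1$ | condition (1) | Theorem 2 |
| any $w>l$ | condition (4), or look-ahead | Theorems 8 and 12 |

Wilkinson proved global convergence for his shift. A uniform rate was then obtained by Dekker and Traub [7] and by Hoffmann and Parlett.

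**Theorem 1** (Wilkinson [13], Hoffmann–Parlett [8]). *With the Wilkinson shift:*

(a) *$\pi_2^{(n)}$ is nonincreasing and tends to $0$.*

(b) *$\pi_1^{(n+1)}\pi_2^{(n+1)}\le \pi_1^{(n)}\pi_2^{(n)}/\sqrt2$.*

The work closest to ours extends this shift to $w=l+1$. All Ritz values are used except one, $\lambda$, which must satisfy

$$
|\alpha_m-\lambda|\ge|\beta_{m-1}|. \tag{1}
$$

**Theorem 2** (Aishima–Matsuo–Murota–Sugihara [1]). *Let $l\le m-2$. With these shifts:*

(a) *$\pi_{l+1}^{(n)}$ is nonincreasing.*

(b) *$\lim_{n\to\infty}\pi_{l+1}^{(n)}=0$.*

(c) *$\liminf_{n\to\infty}\pi_l^{(n)}=0$.*

More recently, Banks, Garza-Vargas and Srivastava [4] obtained uniform rates for Hessenberg matrices with bounded eigenvector condition number. Their window has order equal to the degree of the shift polynomial, and they escape stagnation by exceptional shifts, which need not be Ritz values.

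In [1], the choice $w=l+1$ is presented as the key to global convergence. This raises a question that we have not found in the literature: *does every window have its own Wilkinson rule?* The obvious rules already fail for $w=3$, $l=1$. With the Ritz value nearest to $\alpha_m$, the entry $\beta_{m-1}$ can stay away from zero. With the Ritz value of smallest residual, the iteration can cycle without any deflation (Remark 9).

Nevertheless, the answer is affirmative for all $l<w<m$. Theorem 7 characterizes the selections that decrease $\pi_w$ whatever lies above the window. Proposition 4 shows that they exist, and Theorem 8 shows that they give global convergence. Even for $w=l+1$, this relaxes (1) and replaces the lower limit in Theorem 2(c) by a limit. Theorem 12 gives an absolute contraction factor, without exceptional shifts, for a selection that also consults the rest of the matrix.

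The results are theoretical. They assume exact arithmetic and concern only the shifts, not the early deflation procedure. The link with inverse iteration that we use is that of [8]. Spectral measures, and the comparison of candidate shifts by resolvent norms, are also used in [4].

Throughout, $1\le l<w<m$ and $d=w-l$. We write $e_j$ for the $j$th coordinate vector and $\Delta$ for the difference between the extreme eigenvalues of $T$. The letter $C$ denotes constants depending only on $l$, $w$ and the spectrum of $T$.

## 2. Wilkinson-like multishifts for an arbitrary window

In this section we define the shift strategies. We use some standard facts on tridiagonal matrices [12].

Let $W$ be the trailing $w\times w$ submatrix of $T$. Define probability measures $\mu$ and $\nu$ by

$$
\int f\,d\mu=e_m^{\mathrm T}f(T)e_m,\qquad \int f\,d\nu=e_w^{\mathrm T}f(W)e_w .
$$

Every probability measure with $m$ atoms arises as $\mu$ from an irreducible $T$, which is unique up to the signs of the $\beta_j$.

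Let $\chi_j$ be the monic characteristic polynomial of the trailing $j\times j$ submatrix. For $j<m$ we have $\chi_j(T)e_m=\pm\pi_je_{m-j}$. Hence the $\chi_j$ are the monic orthogonal polynomials of $\mu$, and

$$
\pi_j=\|\chi_j\|_{L^2(\mu)}=\min\{\|f\|_{L^2(\mu)}: f\text{ monic of degree }j\}. \tag{2}
$$

The measure $\nu$ is the $w$-point Gauss rule of $\mu$: its atoms are the Ritz values, and its moments agree with those of $\mu$ through degree $2w-1$. In particular, if $L$ is the Lagrange basis polynomial on the Ritz values with $L(\theta)=1$, then

$$
\nu(\{\theta\})=\int L\,d\mu=\int L^2\,d\mu . \tag{3}
$$

Selecting $l$ distinct Ritz values $s_1,\dots,s_l$ amounts to a factorization $\chi_w=pq$ into monic polynomials. Here $p$ is the shift polynomial, and $q$ vanishes at the $d$ unused Ritz values. We call the selection *admissible* if

$$
M(q):=\int|q|\,d\nu=\sum_{i=1}^l\nu(\{s_i\})\,|q(s_i)|\ \ge\ \pi_d . \tag{4}
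$$

This condition involves only $W$.

**Remark 3.** For $w=l+1$ and $q=x-\lambda$, we have $M(q)\ge|\int q\,d\nu|=|\alpha_m-\lambda|$. Thus (1) implies (4).

Next let $v$ be a unit eigenvector of $W$ for $s$. Apply the polynomial $\chi_w/(x-s)$, evaluated at $W$, to $e_w$. The first component gives

$$
|v_1v_w\chi_w'(s)|=\pi_{w-1}. \tag{5}
$$

For $l=1$ it follows that $M(q)/\pi_d=|v_w/v_1|$. A single shift is therefore admissible exactly when $|v_w|\ge|v_1|$. For $w=2$ this is Wilkinson's rule. □

To find an admissible selection, let $h$ be the monic polynomial of degree $d$ that minimizes $\max_\theta|h(\theta)|$ over the Ritz values. Let $t>0$ be the minimum. By Chebyshev's alternation theorem [6], there are Ritz values $x_0<\dots<x_d$ with

$$
h(x_k)=(-1)^{d-k}t .
$$

Define $d+1$ *candidates* by

$$
q_k(x)=\prod_{j\ne k}(x-x_j),\qquad p_{[k]}=\chi_w/q_k\qquad(0\le k\le d).
$$

The shifts of the $k$th candidate are $x_k$ and the $l-1$ Ritz values outside $\{x_0,\dots,x_d\}$. In particular, every Ritz value is a shift of some candidate.

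**Proposition 4.** *We have $\max_kM(q_k)\ge t\ge\pi_d$. Hence some candidate is admissible.*

**Proof.** Put $\gamma_k=t/|q_k(x_k)|$. The sign of $q_k(x_k)$ is $(-1)^{d-k}$, so Lagrange interpolation of $h$ and of the constant $t$ gives

$$
h=\sum_k\gamma_kq_k,\qquad t=\sum_k(-1)^{d-k}\gamma_kq_k . \tag{6}
$$

Comparing the coefficients of $x^d$, we obtain

$$
\sum_k\gamma_k=1,\qquad \sum_k(-1)^{d-k}\gamma_k=0. \tag{7}
$$

Integrating the second identity in (6) yields $t\le\sum_k\gamma_kM(q_k)$. Since $2d\le2w-1$, (2) also gives

$$
\pi_d^2\le\int h^2d\mu=\int h^2d\nu\le t^2 . \tag{8}
$$

This proves both inequalities. □

For $d=1$, maximizing $M(q_k)$ means omitting the Ritz value farthest from $\alpha_m$, as in [1, Remark 4].

We also consider the *look-ahead strategy*, which takes a candidate maximizing $\|p_{[k]}(T)^{-1}e_m\|$. The norm is interpreted as $\infty$ when $p_{[k]}(T)$ is singular. The candidates share $l-1$ shifts, so the comparison costs $(l-1)+(d+1)=w$ tridiagonal solves. The chosen candidate is not required to satisfy (4).

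## 3. Convergence theorem

In this section we show that (4) is the exact condition for monotonicity and that it implies global convergence. We begin with two lemmas, the first of which is standard. A hat marks quantities after one step.

**Lemma 5.** *Let $p(T)$ be nonsingular, and put $\tau=\|p(T)^{-1}e_m\|^{-1}=(\int p^{-2}d\mu)^{-1/2}$. Then $d\hat\mu=\tau^2p^{-2}d\mu$, and*

$$
\hat\pi_j=\tau\min\{\|f/p\|_{L^2(\mu)}:f\text{ monic of degree }j\}. \tag{9}
$$

*In particular, $\hat\pi_l\le\tau$ and $\hat\pi_w\le\tau\pi_d$.*

**Proof.** Transposing $p(T)=QR$ gives $p(T)Q=R^{\mathrm T}$. Hence $Qe_m=\pm\tau p(T)^{-1}e_m$, which determines $\hat\mu$. Now (9) follows from (2). For the last assertions take $f=p$ and $f=p\chi_d$. □

The second lemma says that Gauss quadrature underestimates the $L^1$ norm of a divisor of its node polynomial. The proof counts sign changes, as in the theory of Chebyshev systems [10].

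**Lemma 6.** *Let $\mu$ be a finitely supported probability measure with at least $w+1$ atoms. Let $\nu$ be its $w$-point Gauss rule, with node polynomial $\chi_w=pq$ factored as above. Then*

$$
\int|q|\,d\mu>\int|q|\,d\nu .
$$

**Proof.** Put $d\eta=q\,d(\mu-\nu)$ and $N=w+l=2w-d$. The signed measure $\eta$ annihilates all polynomials of degree less than $N$. It is nonzero, because $\int p\chi_w\,d\eta=\int\chi_w^2\,d\mu>0$.

The nodes cut the line into $w+1$ open intervals. List these intervals and the $l$ singletons $\{s_i\}$ from left to right as $I_0,\dots,I_N$. They carry all of $\eta$.

On each open interval, $\eta$ weakly has the sign of $q$. On $\{s_i\}$ it weakly has the opposite sign, since (3) gives $\mu(\{s_i\})\le\nu(\{s_i\})$. At each remaining node $q$ changes sign. Consequently

$$
(-1)^{N-j}\eta\ge0\quad\text{on }I_j .
$$

The step function $G(x)=\eta((x,\infty))$ is nonzero and compactly supported. By integration by parts, it is orthogonal in $L^2(dx)$ to all polynomials of degree at most $N-2$. It therefore changes sign at least $N-1$ times.

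Put $g_j=\eta(I_j\cup\dots\cup I_N)$, so that $g_0=g_{N+1}=0$. Across $I_j$, the function $G$ moves monotonically from $g_j$ to $g_{j+1}$. Hence $g_1,\dots,g_N$ must be nonzero and alternate in sign. Since $g_N\ge0$, we get $(-1)^{N-j}g_j>0$.

Applied to the interval immediately to the right of a zero $y$ of $q$, this shows that $G(y)$ has the strict sign of $q'(y)$. The function $\operatorname{sgn}q$ jumps by $2\operatorname{sgn}q'(y)$ at $y$. Thus

$$
\int|q|\,d(\mu-\nu)=\int\operatorname{sgn}q\,d\eta=2\sum_{q(y)=0}|G(y)|>0. \qquad\square
$$

We can now determine the worst case of every selection.

**Theorem 7.** *Fix an irreducible window $W$ and a selection $\chi_w=pq$. Let $T$ range over the irreducible symmetric tridiagonal matrices of all orders $m>w$ that have trailing submatrix $W$ and nonsingular $p(T)$. Then*

$$
\sup_T\frac{\hat\pi_w}{\pi_w}=\frac{\pi_d}{M(q)},
$$

*and the supremum is not attained. In particular, $\hat\pi_w\le\pi_w$ holds for all such $T$ if and only if the selection is admissible.*

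**Proof.** By the Cauchy–Schwarz inequality, $\int|q|\,d\mu=\int|\chi_w|/|p|\,d\mu\le\pi_w/\tau$. Lemmas 5 and 6 then give

$$
\frac{\hat\pi_w}{\pi_w}\le\frac{\pi_d}{\int|q|\,d\mu}<\frac{\pi_d}{M(q)} . \tag{10}
$$

To approach this bound, choose an irreducible symmetric tridiagonal matrix $A$ of order $l$ with eigenvalues $s_i$, whose unit eigenvectors $r_i$ have last components $\rho_i$ satisfying

$$
\rho_i^2=\nu(\{s_i\})|q(s_i)|/M(q).
$$

This is possible because these numbers are positive and sum to one. Let $T_\varepsilon$ have diagonal blocks $A$ and $W$, joined by the subdiagonal entry $\varepsilon>0$. Then $\pi_w=\varepsilon\pi_{w-1}$.

Split $z_i=(y,x)$ according to these blocks. The equation $(T_\varepsilon-s_iI)z_i=e_m$ reads

$$
(A-s_iI)y+\varepsilon x_1e_l=0,\qquad (W-s_iI)x+\varepsilon y_le_1=e_w .
$$

Pairing the first equation with $r_i$ gives $x_1=0$, so $y$ is a multiple of $r_i$. Pairing the second with a unit eigenvector $v$ of $W$ for $s_i$ gives $\varepsilon y_l=\kappa_i:=v_w/v_1$. For the homogeneous system the same argument gives $x_1=y_l=0$, and hence the zero solution. Thus $p(T_\varepsilon)$ is nonsingular.

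The conditions $(W-s_iI)x=e_w-\kappa_ie_1$ and $x_1=0$ determine $x$ independently of $\varepsilon$. Therefore

$$
\varepsilon z_i\to(\kappa_i/\rho_i)\,(r_i,0)\qquad(\varepsilon\to0). \tag{11}
$$

By (5), $|\kappa_i|=\nu(\{s_i\})|p'(s_i)q(s_i)|/\pi_{w-1}$. By partial fractions, $p(T_\varepsilon)^{-1}e_m=\sum_iz_i/p'(s_i)$. Since the $r_i$ are orthonormal,

$$
\frac{\pi_w^2}{\tau^2}\to\sum_i\frac{\nu(\{s_i\})^2q(s_i)^2}{\rho_i^2}=M(q)^2 .
$$

Finally, the functions $f/p$ with $f$ monic of degree $w$ are exactly the functions $\chi_d+g+\sum_ic_i/(x-s_i)$ with $\deg g<d$. So (9) says that

$$
\hat\pi_w=\tau\pi_d\operatorname{dist}\bigl(e_{m-d},\ \operatorname{span}\{e_m,\dots,e_{m-d+1},z_1,\dots,z_l\}\bigr).
$$

By (11), this span converges to $\operatorname{span}\{e_m,\dots,e_{m-d+1},e_1,\dots,e_l\}$. The limit is orthogonal to $e_{m-d}$, because $m-d=2l>l$. The distance thus tends to $1$, and $\hat\pi_w/\pi_w\to\pi_d/M(q)$. □

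The global convergence theorem is as follows.

**Theorem 8.** *Let $1\le l<w<m$, and suppose that an admissible selection is used at every step. Then:*

(a) *$\pi_w^{(n)}$ is strictly decreasing.*

(b) *$\lim_{n\to\infty}\pi_w^{(n)}=0$.*

(c) *$\lim_{n\to\infty}\pi_l^{(n)}=0$.*

(d) *$\pi_w^{(n+1)}\le C\,(\pi_w^{(n)})^{3/2}$.*

**Proof.** Part (a) follows from (10).

For (b), suppose that $\pi_w^{(n)}$ has a positive limit. Then $\pi_w^{(n+1)}/\pi_w^{(n)}\to1$. All the measures $\mu^{(n)}$ live on the spectrum of $T$, and the Ritz values are bounded. Along a subsequence, therefore, $\mu^{(n)}\to\mu^*$ and $q^{(n)}\to q^*$.

The measure $\mu^*$ has at least $w+1$ atoms. Otherwise a monic polynomial of degree $w$ vanishing on its support would give $\pi_w^{(n)}\to0$ in (2). Hence the orthogonal polynomials through degree $w$ and the Gauss rules converge along the subsequence, and $q^*$ divides the limiting node polynomial. Now (4), (10) and Lemma 6 give

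$$
\frac{\pi_w^{(n+1)}}{\pi_w^{(n)}}\le\frac{\int|q^{(n)}|\,d\nu^{(n)}}{\int|q^{(n)}|\,d\mu^{(n)}}\longrightarrow\frac{\int|q^*|\,d\nu^*}{\int|q^*|\,d\mu^*}<1,
$$

a contradiction.

For (c) and (d), consider one step. Number the eigenvalues $\lambda_i$ so that the weights $\omega_i=\mu(\{\lambda_i\})$ are nonincreasing. We claim that

$$
\omega_i|\chi_w(\lambda_i)|\le C\pi_w^2\qquad(1\le i\le m). \tag{12}
$$

The divided difference of $\chi_w$ on $\lambda_1,\dots,\lambda_{w+1}$ equals $1$. Thus $|\chi_w|\ge1/C$ at one of these points, and $\omega_{w+1}\le C\pi_w^2$. Since $|\chi_w|\le\Delta^w$ on the spectrum, (12) holds for $i>w$. For $i\le w$, let $f_i$ be the $i$th Lagrange basis polynomial on $\lambda_1,\dots,\lambda_w$. Orthogonality gives

$$
\omega_i\chi_w(\lambda_i)=-\sum_{j>w}\omega_j\chi_w(\lambda_j)f_i(\lambda_j),
$$

which proves the remaining cases.

Since $\int|q|\,d\mu\ge\pi_d$, some $i$ satisfies $\omega_i|q(\lambda_i)|\ge\pi_d/m$. For this $i$ we also have $\omega_i\ge\pi_d/(m\Delta^d)$. By (12),

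$$
\tau\le\frac{|p(\lambda_i)|}{\omega_i^{1/2}}=\frac{\omega_i|\chi_w(\lambda_i)|}{\omega_i^{1/2}\cdot\omega_i|q(\lambda_i)|}\le C\pi_w^2\pi_d^{-3/2}.
$$

Using $\pi_w\le\Delta^l\pi_d$ and Lemma 5, we obtain $\hat\pi_l\le C\pi_w^{1/2}$ and $\hat\pi_w\le C\pi_w^{3/2}$. Together with (b), these prove (c) and (d). □

**Remark 9.** For $w=2$, the Wilkinson shift is both the Ritz value nearest to $\alpha_m$ and the one with the smallest residual $|\beta_{m-w}v_1|$. Neither description can replace (4) in Theorem 8. Take $m=4$, $w=3$, $l=1$.

If $T$ has zero diagonal, the nearest Ritz value is $0$, and $T$ is nonsingular. The measure $\mu$ is symmetric and remains so by Lemma 5. Hence the diagonal stays zero, and $|\beta_3^{(n)}|=\|T_ne_4\|\ge\|T^{-1}\|_2^{-1}$ for all $n$.

For the smallest residual, take

$$
(\alpha_1,\dots,\alpha_4)=\Bigl(\frac57,-\frac{121}{287},\frac{167}{410},-\frac7{10}\Bigr),\qquad
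(\beta_1^2,\beta_2^2,\beta_3^2)=\Bigl(\frac{41}{98},\frac{840}{1681},\frac{41}{100}\Bigr).
$$

The three-term recurrence gives

$$
\chi_3=(x-1)\bigl(x^2+\tfrac{12}7x+\tfrac9{14}\bigr),\qquad \chi_4=\bigl(x^2-\tfrac12\bigr)\bigl(x^2-\tfrac32\bigr).
$$

The squared residuals are $-\chi_4(\theta)/\chi_3'(\theta)$. They equal $7/94=0.074\ldots$ at $\theta=1$, and $0.099\ldots$ and $0.244\ldots$ at the other two Ritz values. So the shift is $1$.

The weights $\mu(\{\lambda\})=\pi_3^2/(\chi_3(\lambda)\chi_4'(\lambda))$ are $\frac3{10}|\lambda-1|$ for $\lambda^2=\frac12$, and $\frac{\sqrt6}{15}|\lambda-1|$ for $\lambda^2=\frac32$. Since $|\lambda^2-1|=\frac12$ at all four eigenvalues, Lemma 5 yields $\hat\mu(\{\lambda\})=\mu(\{-\lambda\})$. Thus $T_1=-T$ up to the signs of the subdiagonal entries. By symmetry the next shift is $-1$, and so on. Every $|\beta_j^{(n)}|$ is constant. □

## 4. Uniform convergence rate

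In this section we analyze the look-ahead strategy. The worst matrix in Theorem 7 was tailored to one selection, and we show that no matrix is bad for all candidates at once. We need the Chebyshev–Markov–Stieltjes inequalities.

**Lemma 10** ([2, Chapter 2]). *Let $\eta$ be a probability measure with $N$ atoms, and let $\eta'$ be a positive measure with the same moments through degree $2N-2$. Then every atom $y$ of $\eta$ satisfies*

$$
\eta((-\infty,y))\le\eta'((-\infty,y)),\qquad \eta((y,\infty))\le\eta'((y,\infty)).
$$

These inequalities leave out the atom at $y$. The next lemma controls that atom for the Gauss rule.

**Lemma 11.** *Put $u=|\chi_w|/\pi_w$ and $\delta=\int(1-u)^2d\mu$. For every monotone function $\psi:\mathbb R\to[0,\frac12]$,*

$$
\int\psi\,d\nu\le\frac\delta2+\int\psi\,(1+4u)\,d\mu .
$$

**Proof.** Let $\theta$ be a Ritz value, and let $L$ be as in (3). Put $U=\int u\,d\mu\le1$ and $V=\int_{(\theta,\infty)}u\,d\mu$. Since $\int u^2d\mu=1$, we have $\delta=2(1-U)\ge1-U^2$.

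The functions $L/\nu(\{\theta\})^{1/2}$ and $\chi_w/\pi_w$ are orthonormal in $L^2(\mu)$. By (3), the inner product of $\operatorname{sgn}L$ with the first is at least $\nu(\{\theta\})^{1/2}$. Its inner product with the second is $\pm(U-2V)$, because $L$ is a multiple of $\chi_w/(x-\theta)$. Bessel's inequality gives

$$
\nu(\{\theta\})\le1-(U-2V)^2\le\delta+4V .
$$

Let $H$ be an open or closed right half-line. Apply this bound and Lemma 10 at the smallest Ritz value in $H$. We obtain

$$
\nu(H)\le\delta+\int_H(1+4u)\,d\mu .
$$

The inequality is trivial if $H$ contains no Ritz value, or if $H=\mathbb R$. By reflection it also holds for left half-lines. Now take $H=\{\psi>r\}$ and integrate over $0<r<\frac12$. □

**Theorem 12.** *Let $1\le l<w<m$, and suppose that the look-ahead strategy is used. Then:*

(a) *$\pi_w^{(n+1)}\le\sqrt{10/11}\;\pi_w^{(n)}$.*

(b) *$\pi_l^{(n+1)}\le2\Delta^{l-1}\min_{1\le j\le w}|\beta_{m-j}^{(n)}|$.*

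(c) *$\pi_w^{(n+1)}\le C\,(\pi_w^{(n)})^2$.*

**Proof.** Consider one step. If a Ritz value is an eigenvalue of $T$, the strategy chooses a singular candidate and deflates exactly. So we may assume that $u>0$ on the spectrum. Put

$$
K(x)=t^{-2}\sum_k\gamma_kq_k(x)^2 .
$$

The chosen candidate maximizes $\int q_k^2\chi_w^{-2}d\mu$. Averaging with the weights $\gamma_k$ gives

$$
\frac1{\tau^2}\ge\frac{t^2}{\pi_w^2}\int\frac K{u^2}\,d\mu . \tag{13}
$$

We first establish two properties of $K$. By (7), the sequences $1$ and $(-1)^{d-k}$ are orthonormal for the weights $\gamma_k$. Bessel's inequality and (6) therefore yield

$$
K\ge1+h^2/t^2 . \tag{14}
$$

The second property is a classical consequence of Lemma 10:

$$
1-1/K=a+b, \tag{15}
$$

where $a\ge0$ is nondecreasing and $b\ge0$ is nonincreasing.

To verify it, let $\gamma$ be the measure with mass $\gamma_k$ at $x_k$, and let $\varphi_0,\dots,\varphi_d$ be its orthonormal polynomials. The polynomials $\gamma_k^{1/2}q_k/t$ form another orthonormal basis of the same space, so $K=\sum_j\varphi_j^2$.

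Suppose that $\varphi_d(y)\ne0$. By changing the top left entry of the tridiagonal matrix of $\gamma$ with positive subdiagonal, we can make $(\varphi_d(y),\dots,\varphi_0(y))^{\mathrm T}$ an eigenvector for the eigenvalue $y$. The resulting measure $\gamma^y$ has $d+1$ atoms, the moments of $\gamma$ through degree $2d$, and mass $1/K(y)$ at $y$. Thus (15) holds with

$$
a(y)=\gamma^y((-\infty,y)),\qquad b(y)=\gamma^y((y,\infty)).
$$

For $y<z$, Lemma 10 gives $a(y)\le\gamma^z((-\infty,y))\le a(z)$. In the same way $b(z)\le b(y)$. At the zeros of $\varphi_d$, define $a$ and $b$ by left limits. Then (15) holds everywhere, by continuity of $K$.

We now prove (a). Put $\psi=\min(a,\frac12)+\min(b,\frac12)$, so that

$$
\min\bigl(1-1/K,\tfrac12\bigr)\le\psi\le1-1/K .
$$

At the Ritz values we have $|h|\le t$, so (14) implies $\psi\ge h^2/(2t^2)$ there. Using (8) and applying Lemma 11 to both terms of $\psi$, we find

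$$
\frac{\pi_d^2}{2t^2}\le\int\psi\,d\nu\le\int\Bigl[(1-u)^2+\Bigl(1-\frac1K\Bigr)(1+4u)\Bigr]d\mu . \tag{16}
$$

The integrand satisfies

$$
(1-u)^2+\Bigl(1-\frac1K\Bigr)(1+4u)\le5\Bigl(\frac K{u^2}+u^2-2\Bigr). \tag{17}
$$

Indeed, (17) is equivalent to the inequality between the two ends of the chain

$$
\frac{5K}{u^2}+\frac{1+4u}K\ \ge\ \frac{2\sqrt{5(1+4u)}}u\ \ge\ 16-6u\ \ge\ 12+2u-4u^2 .
$$

The first step is the arithmetic–geometric mean inequality, and the last is $4(u-1)^2\ge0$. The middle step is trivial for $u\ge\frac83$. For $0<u<\frac83$ it follows from

$$
5(1+4u)-u^2(8-3u)^2=(u-1)^2(5+30u-9u^2)\ge0 .
$$

Since $\int u^2d\mu=1$, (16) and (17) give $\int Ku^{-2}d\mu\ge1+\pi_d^2/(10t^2)$. Inserting this into (13) and using $t\ge\pi_d$, we obtain

$$
\frac{\pi_w^2}{\tau^2}\ge t^2+\frac{\pi_d^2}{10}\ge\frac{11}{10}\pi_d^2 .
$$

As $\hat\pi_w\le\tau\pi_d$, part (a) follows.

Next we prove (b). Fix $j\le w$. Over an orthonormal eigenbasis of the trailing $j\times j$ submatrix, the squared first components and the squared last components both sum to one. Hence some eigenvector has its last component at least as large in modulus as its first. Let $\sigma$ be its eigenvalue, and pad it with leading zeros to obtain a unit vector $z\in\mathbb R^m$. Then $z_m\ne0$ and

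$$
\|(T-\sigma I)z\|\le|\beta_{m-j}z_m| .
$$

The same residual bound holds within $W$, so some Ritz value $\theta$ satisfies $|\theta-\sigma|\le|\beta_{m-j}z_m|$. Therefore

$$
|z_m|=\bigl|\langle(T-\theta I)^{-1}e_m,(T-\theta I)z\rangle\bigr|\le2|\beta_{m-j}z_m|\,\|(T-\theta I)^{-1}e_m\| .
$$

Some candidate has $\theta$ among its shifts, and each of its other $l-1$ factors has norm at most $\Delta$. Hence the chosen candidate satisfies $\hat\pi_l\le\tau\le2\Delta^{l-1}|\beta_{m-j}|$.

Finally we prove (c). Inequality (12) does not depend on the selection. Applying it to the largest weight $\omega_1\ge1/m$, and using (13) with $K\ge1$, we get

$$
\tau^{-2}\ge\pi_d^2\,\omega_1/\chi_w(\lambda_1)^2\ge\pi_d^2/(C\pi_w^4).
$$

Thus $\hat\pi_w\le\tau\pi_d\le C\pi_w^2$. □

**Remark 13.** We do not claim that $\sqrt{10/11}$ is optimal, but two features of part (a) cannot be removed in general.

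First, information from outside the window is needed. Let $l=1$, and let $W$ have zero diagonal and unit subdiagonal. All its eigenvectors satisfy $|v_1|=|v_w|$. By Remark 3 and Theorem 7, every selection has worst-case factor $1$.

Second, the factor cannot be replaced by one that tends to zero as $l$ grows. Let $w=l+1$ and $m=2w$, and let $\mu$ be uniform on the zeros of the Chebyshev polynomial of the first kind of degree $2w$. Then $T$ has zero diagonal, $\beta_{m-1}^2=\frac12$, and all other $\beta_j^2=\frac14$. Moreover, $|\chi_w|$ is constant on the spectrum. If $\theta$ is the omitted Ritz value, Lemma 5 gives $d\hat\mu=(x-\theta)^2d\mu/(\frac12+\theta^2)$. By (2),

$$
\hat\pi_w^2\ge\frac{\pi_{w+1}^2}{\frac12+\theta^2}\ge\frac{\pi_w^2}6
$$

for every choice of $\theta$. □

Since $\pi_w^{(0)}\le\|T\|_2^w$ and $2/\ln(11/10)<21$, Theorems 8 and 12 have the following consequence for deflation.

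**Corollary 14.** *Let $1\le l<w<m$. Unless an exact deflation occurs first:*

(a) *With admissible selections,*

$$
\lim_{n\to\infty}\ \min_{1\le j\le l}|\beta_{m-j}^{(n)}|=0 .
$$

(b) *With the look-ahead strategy and $0<\varepsilon<1$,*

$$
\min_{1\le j\le w}|\beta_{m-j}^{(n)}|\le\varepsilon\|T\|_2\qquad\text{for all }n\ge21\,w\ln(1/\varepsilon).
$$

Thus every window with $l<w<m$ supplies a globally convergent multishift strategy. We leave open whether, for every $l$ and $w$, a strategy that reads only the window can also achieve a step count logarithmic in $1/\varepsilon$ and independent of $T$.
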